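# A Short Proof of the Revenue Guarantee for Preferred Deals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Publishers sell display advertising through preferred deals, which give a buyer early access to impressions in return for a fixed price and a minimum purchase. Mirrokni and Nazerzadeh showed that their Auction-Adjusted Greedy algorithm earns at least 1/2 of the expected highest valuation when valuations are independent, and at least 1/3 when an independent common component is added to all of them. Valuations are assumed nonnegative and continuously distributed. We give a short, self-contained proof of this theorem, for the same algorithm and with the same constants. One pointwise inequality and one lemma cover both cases. We also show that, against this benchmark, the constant 1/2 is tight for the algorithm.

## 1. INTRODUCTION

An advertiser often knows better than the publisher what an impression is worth. A preferred deal lets him use this knowledge: he inspects impressions ahead of other buyers and keeps the ones he likes, provided that he keeps an agreed fraction. The publisher must then decide whom to serve first, since an early buyer may take impressions that a later one values more.

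Mirrokni and Nazerzadeh [7] proposed the Auction-Adjusted Greedy algorithm (AAG) for this problem. Their main result, Theorem 2 of [7], states that AAG earns half of the expected highest valuation for independent valuations, and a third in the presence of a common value component. Their proof is an induction supported by four lemmas: an integral identity for a buyer's margin, an inequality obtained by resampling the losers' signals, and a separate averaging argument for each of the two cases. It is the only earlier proof of this theorem that we know of.

In this paper, we prove the theorem from two observations. First, the buyer who values an impression most either gets to see it or loses it to an earlier buyer. This bounds the benchmark by the revenue plus the opportunity costs of the deals. Second, AAG picks the best ratio of price to opportunity cost, so it is enough to exhibit one buyer with a good ratio, and *the buyer with the highest price always has one*. The integral identity, the resampling and the induction are not needed, and the two cases are proved together.

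Section 2 describes the model. Section 3 states the algorithm and the theorem, whose complete proof is in Appendix A. Section 4 contains two by-products of the proof and a tight example.

### Related Work

Three lines of work bear on our argument.

**Preferred deals.** The model, the algorithm and the theorem are due to [7]. So is the plan of comparing the benchmark with revenue plus opportunity cost. Our inequality (2) is an unrolled, pointwise form of their inequality (4), and our (3) is their (2). Our Lemma 1 has the conclusions of their Lemmas 6 and 7, and its proof is the main simplification. We prove everything that we use.

Deng, Lahaie and Mirrokni [4] design deals under convex constraints such as budgets. As we recall it, their algorithm serves the buyer with the highest price first. We have not compared our argument with the proofs in that paper, and we claim no novelty for that rule. Here the highest-priced buyer serves as a witness for the ratio rule of AAG.

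**Sequential posted prices.** Replacing the event that a buyer wins an auction by an equally likely upper tail of his valuation is the standard ex ante relaxation [1, 2, 9]. Ordering buyers by decreasing price is also standard in this literature [2, 9].

**Prophet inequalities.** A sequence of deals acts as a stopping rule, and the constant 1/2 is the classical one for independent values [6, 8]. Immorlica, Singla and Waggoner [5] treat correlated values as an independent part plus a nonnegative bonus, and our use of independence is in the same spirit. Correa et al. [3] study the common value model with a fixed order, and reach a ratio of 0.41 with a single threshold and acceptance of the last value. Their constant is better than 1/3, but it concerns a different rule and does not imply a guarantee for AAG.

## 2. SETTING & PRELIMINARIES

There are $n$ buyers, and buyer $j$ has valuation $v_j$ for a random impression. Each $v_j$ is nonnegative, with a finite mean and a continuous distribution function. As in [7],

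$$v_j=\eta+\nu_j,$$

where the common component $\eta$ and the private signals $\nu_1,\dots,\nu_n$ are mutually independent. The case of *independent valuations* is $\eta=0$.

We take $\eta$ and the $\nu_j$ to be nonnegative, which loses no generality. Indeed, if $a$ is the essential infimum of $\eta$, then independence and $v_j\ge0$ force $a>-\infty$ and $\nu_j\ge-a$ almost surely. We may therefore replace $\eta$ by $\eta-a$ and $\nu_j$ by $\nu_j+a$.

### 2.1 Preferred Deals

A **preferred deal** $(\rho,\mu)$ commits a buyer to purchase a fraction $\mu$ of the impressions that reach him, at price $\rho$ each. The fraction is measured in expectation. In a **sequence of deals**, an impression passes from buyer to buyer until it is purchased.

All deals below have the following form. Among the impressions that reach buyer $j$, a fraction $\mu$ satisfies $v_j\ge\theta$, and $\rho$ is the mean of $v_j$ over this fraction. Since $\rho\ge\theta$, the buyer does best by purchasing exactly those impressions. His expected utility is zero and, as in [7], he accepts the deal.

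### 2.2 Benchmark

For a set $S$ of buyers, write $M_S=\max_{j\in S}v_j$, where an empty maximum is $0$. Write $M$ for the highest of all $n$ valuations. No buyer accepts a deal that costs more in expectation than it is worth to him. Hence $\mathrm E[M]$ is an upper bound on the revenue per impression, and it is our benchmark.

## 3. AUCTION-ADJUSTED GREEDY ALGORITHM

Figure 1 restates the algorithm of [7] as a sequence of rounds. In each round, $S$ is the set of buyers without a deal, and $R$ is the event that the impression is still unsold. We write $\Pr_R$ and $\mathrm E_R$ for probability and expectation given $R$. The choices of the algorithm depend only on the distribution of the valuations.

> **Figure 1: Auction-Adjusted Greedy (AAG)**
>
> Start with $S=\{1,\dots,n\}$ and $R$ the sure event. While $\Pr[R]>0$:
>
> 1. For $j\in S$, let $W_j$ be the event that $j$ has the highest valuation in $S$, with any ties broken by a fixed order. Put $\mu_j=\Pr_R[W_j]$.
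> 2. For each $j$ with $\mu_j>0$, choose $\theta_j$ so that $A_j=\{v_j\ge\theta_j\}$ has $\Pr_R[A_j]=\mu_j$. Define the *price* and the *opportunity cost*
> $$\rho_j=\mathrm E_R[v_j\mid A_j],\qquad c_j=\mathrm E_R[M_{S\setminus\{j\}}\mid A_j].$$
> 3. Among these buyers, choose $i$ that maximizes $\rho_i/c_i$, that is, minimizes $c_i/\rho_i$. Offer him the deal $(\rho_i,\mu_i)$.
> 4. Replace $S$ by $S\setminus\{i\}$ and $R$ by $R\setminus A_i$.

Continuity of the distributions ensures that the thresholds exist and that the prices are positive. A buyer with $\mu_j=0$ has no ratio. Allowing him to be chosen would only insert an empty deal, which contributes zero to every sum below. When one buyer is left, he has $\mu_j=1$, so the impression is almost surely sold within $n$ rounds.

In a sum over rounds, the symbols $S,R,i,W_i,A_i,\dots$ refer to the round of the summand. The expected revenue per impression is

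$$\mathrm{Rev}=\sum_{\text{rounds}}\Pr[R]\,\mu_i\rho_i. \tag{1}$$

**Theorem 1** (Mirrokni and Nazerzadeh [7]). *In the setting of Section 2, AAG satisfies $\mathrm{Rev}\ge\frac13\mathrm E[M]$. For independent valuations, it satisfies $\mathrm{Rev}\ge\frac12\mathrm E[M]$.*

The proof is in Appendix A, and the constants arise as follows. Impressions that reach their highest-valuing buyer contribute at most $\mathrm{Rev}$ to the benchmark. The other impressions contribute at most the opportunity costs of the deals that intercept them.

To bound these costs, consider the buyer with the highest price. His opportunity cost consists of the best private signal among his rivals and the common component. The first part is independent of his purchase, so its mean is at most the benchmark of the remaining market, which is at most his price. The second part belongs to his own valuation, so its mean is also at most his price. The total is therefore $1+1+1$ times the revenue, and the last term is absent when $\eta=0$.

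## 4. EXTENSIONS AND TIGHTNESS

The proof uses little about the common component or the selection rule.

**Corollary 1** (Unequal Common Components). *Let $v_j=\eta_j+\nu_j$ have finite means and continuous distribution functions, with all terms nonnegative. Suppose that $\nu_1,\dots,\nu_n$ and the vector $(\eta_1,\dots,\eta_n)$ are mutually independent, and that $\eta_j\le\alpha\eta_k$ for a constant $\alpha\ge0$ and all $j,k$. Then AAG satisfies $\mathrm{Rev}\ge\mathrm E[M]/(2+\alpha)$. The same bound holds if step 3 chooses a buyer with the highest price instead.*

The proof is in Appendix B. For example, the corollary covers $v_j=a_j\eta+\nu_j$ with positive weights $a_j$, taking $\alpha=\max_j a_j/\min_j a_j$.

For independent valuations, the analysis loses nothing in the worst case.

**Proposition 1** (Tightness). *For every $\delta>0$, there are independent valuations, with bounded positive densities on $[0,1]$, for which AAG has $\mathrm{Rev}\le(\frac12+\delta)\,\mathrm E[M]$.*

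*Proof.* Let each $v_j$ be uniform on $[0,1]$ with probability $\varepsilon$, and uniform on $[0,\varepsilon^2]$ otherwise. Then $\mathrm E[v_j]\le\varepsilon(1+\varepsilon)/2$.

When $s$ buyers remain, their valuations are identically distributed and independent of $R$, so $\mu_i=1/s$. That round therefore has $\Pr[R]=\prod_{u=s+1}^n(1-1/u)=s/n$ and $\mu_i\rho_i\le\mathrm E[v_1]$. Summing over $s$ gives $\mathrm{Rev}\le(n+1)\varepsilon(1+\varepsilon)/4$.

The event that exactly one buyer draws from the wide interval gives $\mathrm E[M]\ge n\varepsilon(1-\varepsilon)^{n-1}/2$. Hence

$$\frac{\mathrm{Rev}}{\mathrm E[M]}\le\frac{n+1}{2n}\cdot\frac{1+\varepsilon}{(1-\varepsilon)^{n-1}}.$$

Take $n$ large and then $\varepsilon$ small. $\square$

## 5. CONCLUSION

Both guarantees of AAG follow from locating the highest-valuing buyer in the sequence of deals and testing the greedy rule on the buyer with the highest price. The constant 1/2 is tight for the algorithm under independent valuations. We have not determined its exact worst-case ratio in the presence of a common component.

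## APPENDIX

## A. PROOF OF THEOREM 1

Let $\alpha=0$ for independent valuations and $\alpha=1$ otherwise, so that $\eta\le\alpha v_k$ for every buyer $k$. We show that $\mathrm E[M]\le(2+\alpha)\,\mathrm{Rev}$.

We begin by bounding the benchmark. Almost surely,

$$M\le\sum_{\text{rounds}}\mathbf 1_R\,\big(v_i\mathbf 1_{W_i}+M_{S\setminus\{i\}}\mathbf 1_{A_i}\big). \tag{2}$$

To see this, let $w$ be the buyer with the highest valuation, and take the first round in which $i=w$ or the impression is sold. In that round, $R$ holds and $w\in S$. If $i=w$, the first term in the bracket equals $M$. Otherwise the second term does. All other terms are nonnegative.

Next, in any round and for any $j$ with $\mu_j>0$, we have $(v_j-\theta_j)(\mathbf 1_{A_j}-\mathbf 1_{W_j})\ge0$ pointwise. Since $A_j$ and $W_j$ are equally likely given $R$, taking expectations yields

$$\mathrm E_R[v_j\mathbf 1_{W_j}]\le\mathrm E_R[v_j\mathbf 1_{A_j}]=\mu_j\rho_j. \tag{3}$$

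By (2) and (3),

$$\mathrm E[M]\le\sum_{\text{rounds}}\Pr[R]\,\mu_i(\rho_i+c_i).$$

In view of (1), the following lemma completes the proof.

**Lemma 1.** *In every round, the chosen buyer satisfies $c_i\le(1+\alpha)\rho_i$.*

*Proof.* Since $i$ minimizes $c_i/\rho_i$, it suffices to prove the inequality for a buyer $k$ with the highest price. The events $W_j$ form a partition, so summing (3) gives

$$\mathrm E_R[M_S]\le\sum_{j:\,\mu_j>0}\mu_j\rho_j\le\rho_k.$$

Let $N=\max_{j\in S\setminus\{k\}}\nu_j$. Then $N\le M_S$ and $M_{S\setminus\{k\}}\le N+\alpha v_k$. The events $R$ and $R\cap A_k$ depend only on $\eta$, $\nu_k$ and the signals of buyers outside $S$, so each is independent of $N$. Therefore

$$c_k\le\mathrm E_R[N\mid A_k]+\alpha\rho_k=\mathrm E_R[N]+\alpha\rho_k\le\mathrm E_R[M_S]+\alpha\rho_k\le(1+\alpha)\rho_k.\qquad\square$$

## B. PROOF OF COROLLARY 1

Inequalities (2) and (3) use neither the form of the valuations nor the rule in step 3. In Lemma 1, we still have $N\le M_S$ and $M_{S\setminus\{k\}}\le N+\alpha\eta_k\le N+\alpha v_k$. The independence statement holds with $(\eta_1,\dots,\eta_n)$ in place of $\eta$. Thus the inequality of the lemma holds for every buyer with the highest price, and hence for every buyer with the best ratio. Either rule gives $\mathrm E[M]\le(2+\alpha)\,\mathrm{Rev}$. $\square$

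## C. REFERENCES

[1] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. In *FOCS*, 2011.

[2] S. Chawla, J. D. Hartline, D. L. Malec, and B. Sivan. Multi-parameter mechanism design and sequential posted pricing. In *STOC*, 2010.

[3] J. Correa, M. Fichtl, R. Jlibene, R. Laraki, V. Livanos, K. Schewior, and V. Verdugo. Threshold dynamics and correlated prophet inequalities. arXiv:2607.09887, 2026.

[4] Y. Deng, S. Lahaie, and V. Mirrokni. Preferred deals in general environments. In *IJCAI*, pages 231–237, 2019.

[5] N. Immorlica, S. Singla, and B. Waggoner. Prophet inequalities with linear correlations and augmentations. arXiv:2001.10600, 2020.

[6] U. Krengel and L. Sucheston. On semiamarts, amarts, and processes with finite value. In *Probability on Banach Spaces*, pages 197–266. Dekker, 1978.

[7] V. Mirrokni and H. Nazerzadeh. Deals or no deals: Contract design for online advertising. In *WWW*, 2017.

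[8] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *The Annals of Probability*, 12(4):1213–1216, 1984.

[9] Q. Yan. Mechanism design via correlation gap. In *SODA*, 2011.
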